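\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\tc}{\mathsf{c}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
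\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{Synthesis of distributed port-Hamiltonian systems by networks of uniform transmission lines is undecidable already for one port}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponentially stable and passive distributed port-Hamiltonian systems with one input and one output. We prove that no algorithm decides whether their transfer function is the admittance of a finite Kirchhoff network of uniform single-conductor transmission lines with a common ground. The lines may have arbitrary lengths and losses, and lumped resistors, inductors and capacitors may be added. Even for systems with a bounded number of equations, the size of the smallest such network has no computable bound.
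\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) modeling assembles large systems from passive components, and the result is again passive, see \cite{JacZ12} for the distributed parameter case. For electrical networks the components are transmission lines, described by the telegraph equations
\begin{align}
\label{eq:tele}
C\tfrac{\partial U}{\partial t}=-\tfrac{\partial I}{\partial \xi}-GU,\qquad L\tfrac{\partial I}{\partial t}=-\tfrac{\partial U}{\partial \xi}-RI,\qquad \xi\in[0,\ell],
\end{align}
and they are coupled by Kirchhoff's laws. Gernandt and Hinsen \cite{GerH22} placed such networks in a class of boundary control systems with generators
\begin{align}
\label{eq:class}
\begin{bmatrix}-G&-D^*\\ D&-R\end{bmatrix}H,
\end{align}
which is preserved under Kirchhoff interconnection, and studied its stability and passivity.

In this note, we consider the converse question: given a stable and passive system of this class, is there a Kirchhoff network with the same behavior at the ports? A general pH boundary condition contains ideal transformers, so the question is whether these can be avoided. It arises whenever a pH model, obtained for instance by identification or by model reduction, is to be interpreted as a network.

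For a single port, the classical answers are affirmative. By the theorem of Bott and Duffin \cite{BotD49}, every rational positive real function is the admittance of a finite network of resistors, inductors and capacitors. The network may have to be larger than the degree suggests \cite{Hug17}, but its size is bounded in terms of the degree. By the theorem of Richards \cite{Ric48}, every lossless positive real function that is rational in $\tanh s$ is the admittance of a finite cascade of lossless lines.

Our main result is that for lossy lines there is no such theorem, and that no algorithmic criterion can take its place. We admit all finite networks of single-conductor lines \eqref{eq:tele} with constant coefficients and a common ground, together with lumped resistors, inductors and capacitors. We fix a counter machine with undecidable halting problem and compute from $k\in\N$ a scalar function $Y_k$. It is a rational expression with rational coefficients in the admittance parameters of finitely many fixed lines, and it has the following properties, see Theorem~\ref{thm:main}:
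\begin{itemize}
\item[(P1)] $Y_k$ is the transfer function of an impedance passive and exponentially stable system with generator of the form \eqref{eq:class}, whose number of equations is bounded independently of $k$;
\item[(P2)] $Y_k$ is a uniform limit on the closed right half-plane of admittances of finite networks;
\item[(P3)] $Y_k$ is the admittance of a finite network if and only if the machine halts on input $k$, and every such network has at least as many vertices as the machine performs steps.
\end{itemize}
We are not aware of an earlier undecidability result for the synthesis of passive one-ports.

The closest question in the pH literature is that of Banasiak and B{\l}och \cite{BanB21}, who study when given boundary conditions are vertex conditions on a graph. There the state space is prescribed, whereas we prescribe only the transfer function. At a single frequency, the responses of electrical networks were characterized in \cite{MilS08,Rot19}. For undamped elastic networks, in which levers can be built from springs, a characterization for all frequencies is given in \cite{GueMO11}. Synthesis with several kinds of elements is traditionally treated with positive real functions of several variables and with transformers \cite{OzaK60,Kog68}. We use the several-variable viewpoint of these papers.

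In Section~\ref{sec:class}, we introduce countable networks whose admittance depends only on finitely many moments of their weights, and we prove stability and passivity. Section~\ref{sec:recover} contains the main step. It shows that a finite network with the same scalar admittance has to reproduce the essential information in these moments with nonnegative weights. The reason is that the propagation functions of lines with different losses can be treated as independent variables, so that we may short-circuit selected lines inside an unknown network. Independence of exponentials was used by Gutkin and Smilansky \cite{GutS01} to recover a graph with rationally independent lengths from its spectrum. Here no condition is imposed on the lengths.

In Section~\ref{sec:machine}, we choose the moments so that the weights must describe a computation. The encoding of a machine by a piecewise affine map is standard, see e.g.\ \cite{KoiCG94}. Forcing a structure through vanishing sums of squares, and balancing it by additional weights, is modeled on the theory of finitely forcible graph limits \cite{LovS11,CooKM18}. The invariance condition that we use is familiar from positive realization theory \cite{BenF04}. Finally, Section~\ref{sec:appl} combines these results.

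\section{Stability and passivity of the system class}
\label{sec:class}
We begin with the networks that are admitted as realizations.

\begin{definition}
\label{def:network}
A \emph{finite network} consists of finitely many vertices, among them the \emph{port} $o$, an additional ground node with voltage zero, and finitely many elements, each joining two nodes. An element is a resistor, inductor or capacitor of positive value, or a scalar line \eqref{eq:tele} with constants $\ell,L,C>0$ and $R,G\geq0$. Voltages are continuous at all nodes, and the currents sum to zero at every vertex other than $o$. The \emph{admittance} $Y(s)$, $\re s>0$, is the transfer function from the voltage at $o$ to the current injected at $o$.
\end{definition}

Loops and parallel elements are allowed. Vertices that cannot be reached from $o$ without passing through the ground have no influence on $Y$ and are always discarded. For a line $e$ we put
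\[
r_e:=\frac RL,\quad g_e:=\frac GC,\quad \tau_e:=\ell\sqrt{LC},\quad \gamma_e(s):=\sqrt{(s+r_e)(s+g_e)},\quad \kappa_e(s):=\sqrt{\frac CL}\sqrt{\frac{s+g_e}{s+r_e}}.
\]
Solving \eqref{eq:tele} in the frequency domain gives the exact $\pi$-equivalent of the line. Hence, for real $s>0$, we have $Y(s)=\min\{\Ec(U)~|~U(o)=1\}$, where $U$ is the vector of vertex voltages and a line $e$ with ends $u,v$ contributes
\begin{align}
\label{eq:pi}
\kappa_e\left[\frac{|U(u)-U(v)|^2}{\sinh(\tau_e\gamma_e)}+\tanh\Big(\frac{\tau_e\gamma_e}{2}\Big)\big(|U(u)|^2+|U(v)|^2\big)\right]
\end{align}
to $\Ec(U)$. A lumped element contributes its admittance times $|U(u)-U(v)|^2$. Truncation shows that the minimizer satisfies $0\leq U\leq1$.

For $j=1,2,\ldots$ we say that a line has \emph{type} $j$ if $\{r_e,g_e\}=\{j+1,1\}$. The \emph{standard line} of type $j$ and \emph{weight} $w>0$ is given by $\ell=1$, $C=G=w$, $L=1/w$ and $R=(j+1)/w$. It has $\tau_e=1$, $\gamma_e=\gamma_j$ and $\kappa_e=w\kappa_j$, where
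\begin{align}
\label{eq:standard}
\gamma_j:=\sqrt{(s+j+1)(s+1)},\quad \kappa_j:=\sqrt{\frac{s+1}{s+j+1}},\quad Y_j^{\rm ser}:=\frac{\kappa_j}{\sinh\gamma_j},\quad Y_j^{\rm sh}:=\kappa_j\tanh\frac{\gamma_j}{2}.
\end{align}

The weights of our networks are described by a \emph{scheme} $\Sc$. It consists of two disjoint, finite or countable sets $V_0,V_1$, a partition $\{1,\ldots,n\}=\Ic_0\cup\Ic_1$, and the following data:
\begin{itemize}
\item[(A1)] two probability measures $w_0,w_1$ on $V_0\times V_1$ that have the same marginals; the marginal weight of $v\in V_0\cup V_1$ is denoted by $\rho(v)$ and is assumed to be positive;
\item[(A2)] a map $h:V_0\cup V_1\rightarrow[0,1]^n$ with $\sum_ih_i=1$, such that $h_i$ vanishes on $V_1$ for $i\in\Ic_0$ and on $V_0$ for $i\in\Ic_1$.
\end{itemize}
In the space $\ell^2(\rho)$ over $V_0\cup V_1$ we define $Bq:=q^\top h$ for $q\in\C^n$ and, for $\iota=0,1$, the self-adjoint contraction $W_\iota$ by
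\[
(W_\iota\varphi)(u):=\sum_{v\in V_1}\frac{w_\iota(u,v)}{\rho(u)}\varphi(v),\quad u\in V_0,\qquad (W_\iota\varphi)(v):=\sum_{u\in V_0}\frac{w_\iota(u,v)}{\rho(v)}\varphi(u),\quad v\in V_1.
\]
The \emph{moments} of $\Sc$ are the real symmetric $n\times n$ matrices
\[
M:=B^*B,\qquad N_\iota:=B^*W_\iota B,\quad \iota=0,1.
\]
The scheme is called \emph{finite} if $V_0\cup V_1$ is finite, and \emph{closed} if
\begin{itemize}
\item[(A3)] $\ran B$ is invariant under $W_0$ and $W_1$, and no $h_i$ vanishes identically.
\end{itemize}
For a closed scheme, $W_\iota B=BA_\iota$ holds with $A_\iota:=M^+N_\iota$, where $M^+$ is the Moore--Penrose inverse. With respect to $\Ic_0\cup\Ic_1$, the matrix $M$ is block diagonal and $A_\iota$ is block off-diagonal.

To a closed scheme we attach a possibly infinite network $\Nc(\Sc)$ of standard lines with types in $J:=\{1,\ldots,n+6\}$. We call $1,\ldots,n$ the \emph{probe types}. The remaining six are the \emph{core types}, denoted by $\ta,\ta',\tb,\tb',\tc_0,\tc_1$. The vertices are the port $o$, the points of $V_0\cup V_1$, and further points $o_i,o_i'$ for $i=1,\ldots,n$. The lines are as follows, where lines of weight zero are omitted.
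\begin{center}
\begin{tabular}{l|l|l}
type&ends&weight\\ \hline
$\ta$ and $\ta'$&$o$ and $v\in V_0\cup V_1$&$\rho(v)$\\
$\tc_\iota$, $\iota=0,1$&$u\in V_0$ and $v\in V_1$&$w_\iota(u,v)$\\
$\tb$&$v\in V_0\cup V_1$ and $o_i$&$\rho(v)h_i(v)$\\
$\tb'$&$o$ and $o_i$&$1$\\
$i=1,\ldots,n$&$o_i$ and $o_i'$&$1$
\end{tabular}
\end{center}
The total weight is finite. The sum $\Ec$ of the terms \eqref{eq:pi} defines a sesquilinear form on $\C\oplus\ell^2(\rho)\oplus\C^{2n}$, which is bounded and coercive uniformly for $\re s\geq0$. Indeed, the lines at $v\in V_0\cup V_1$ have total weight $5\rho(v)$, and for a standard line \eqref{eq:pi} equals
\[
\tfrac w2\kappa_j\coth\tfrac{\gamma_j}2\,|U(u)-U(v)|^2+\tfrac w2\kappa_j\tanh\tfrac{\gamma_j}2\,|U(u)+U(v)|^2.
\]
The functions $\kappa_j\coth(\gamma_j/2)$ and $\kappa_j\tanh(\gamma_j/2)$ are the admittances of a shorted and of an open lossy line, so they are continuous with positive real part for $\re s\geq0$. As $\re\gamma_j\geq1$ and $\kappa_j\rightarrow1$ for $|s|\rightarrow\infty$, they are bounded and their real parts are bounded away from zero. Hence there is a unique $U$ with $U(o)=1$ and $\Ec(U,\varphi)=0$ whenever $\varphi(o)=0$, and we set $Y_\Sc(s):=\Ec(U,U)$. For a finite scheme this is the admittance from Definition~\ref{def:network}.

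\begin{proposition}
\label{prop:class}
Let $\Sc$ be a closed scheme. Then the following holds:
\begin{itemize}
\item[\rm (a)] $Y_\Sc$ is a rational function of $(Y_j^{\rm ser},Y_j^{\rm sh})_{j\in J}$. If $M,N_0,N_1$ are rational, then this function has rational coefficients, which can be computed from these matrices.
\item[\rm (b)] $Y_\Sc$ is the transfer function of an impedance passive boundary control system in $L^2([0,1],\C^d)^2$ with $d\leq2(n+6)(3n+1)$. Its generator has the form \eqref{eq:class}, and its semigroup has norm at most $e^{-t}$.
\item[\rm (c)] $Y_\Sc$ is a uniform limit on $\re s\geq0$ of admittances of finite networks of standard lines.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\Vc:=\C\oplus\ran B\oplus\C^{2n}$. The $\ell^2(\rho)$-component of $U$ enters $\Ec$ only through the scalar product, the operators $W_0,W_1,B$ and the constant function, which lies in $\ran B$. By (A3), $\Vc$ and $\Vc^\perp$ are therefore orthogonal with respect to $\Ec$, and the solution $U$ belongs to $\Vc$. We choose a basis of $\ran B$ among the columns of $B$. The matrix of $\Ec$ on $\Vc$ is then linear in $Y_j^{\rm ser},Y_j^{\rm sh}$, and its coefficients are integer combinations of $1$ and of the entries of $M,N_0,N_1$. Since $Y_\Sc$ is a Schur complement of this matrix, (a) follows.

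For (b) we orient the lines. For $\varphi\in\Vc$, let $E_0\varphi$ and $E_1\varphi$ be the families of its values at the initial and terminal ends, regarded as elements of the weighted $\ell^2$ space over all lines. Let $\Xc_j$ be spanned by the restrictions of these families to the lines of type $j$. Then $\Xc:=\bigoplus_j\Xc_j$ has dimension $d\leq2|J|\dim\Vc$. Let $R$ act as $j+1$ on $\Xc_j$, and consider the $\Xc$-valued system
\begin{gather*}
\tfrac{\partial U}{\partial t}=-\tfrac{\partial I}{\partial\xi}-U,\qquad \tfrac{\partial I}{\partial t}=-\tfrac{\partial U}{\partial\xi}-RI,\\
(U(t,0),U(t,1))\in\{(E_0\varphi,E_1\varphi)~|~\varphi\in\Vc,\ \varphi(o)=u(t)\},\\
\langle I(t,0),E_0\varphi\rangle-\langle I(t,1),E_1\varphi\rangle=y(t)\overline{\varphi(o)}\quad\text{for all $\varphi\in\Vc$}.
\end{gather*}
For classical solutions $z=(U,I)$, integration by parts gives $\tfrac12\tfrac{d}{dt}\|z\|^2\leq\re(y\overline u)-\|z\|^2$. For $u=0$ the generator is \eqref{eq:class}, where $G$ and $H$ are the identity and $D=-\tfrac{\partial}{\partial\xi}$ carries the boundary condition for $U$. It is a skew-adjoint operator minus a bounded operator $\geq1$, which gives the decay estimate. In the frequency domain, the boundary conditions become $\Ec(U,\varphi)=y\overline{\varphi(o)}$ on $\Vc$. Thus the transfer function is $Y_\Sc$.

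To prove (c), we ground all but finitely many points of $V_0\cup V_1$, drop the lines with two grounded ends, and merge parallel lines of equal type by adding their weights. The resulting finite network is the Galerkin approximation of $\Nc(\Sc)$ on a space of finitely supported vectors. The exact solutions for $\re s\geq0$ form a bounded subset of the finite dimensional space $\Vc$, so C\'ea's lemma yields uniform convergence.
\end{proof}

\section{Recovering the interconnection from a single port}
\label{sec:recover}
In this section, $\Sc$ is a closed scheme and $\Nc$ is an arbitrary finite network with admittance $Y_\Sc$. Our aim is to find inside $\Nc$ a finite scheme that resembles $\Sc$ in the following sense.

\begin{definition}
\label{def:imitate}
A scheme $\Sc'$ with the same index sets $\Ic_0,\Ic_1$, whose data are marked by a prime, \emph{imitates} $\Sc$ if for $\iota=0,1$
\begin{itemize}
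\item[\rm (I1)] $M-M'$ is positive semi-definite and $N_\iota'=N_\iota$;
\item[\rm (I2)] $M_{il}=0$ implies $M'_{il}=0$;
\item[\rm (I3)] $N_\iota q=0$ implies $W'_\iota B'q=0$.
\end{itemize}
\end{definition}

Let $p\in(0,\infty)^J$. For every line of a type $j\in J$ we replace $\gamma_e(s)$ in \eqref{eq:pi} by $p_j$. We leave $\kappa_e(s)$ and all other elements unchanged, and then put $s=1$. The resulting form is denoted by $\Ec_p$, and its minimum under $U(o)=1$ by $\eta(p)$. The corresponding quantities for $\Nc(\Sc)$ carry a hat. As in Proposition~\ref{prop:class}, the minimum $\hat\eta(p)$ may be taken over the real vectors in $\Vc$.

\begin{lemma}
\label{lem:indep}
We have $\eta(p)=\hat\eta(p)$ for all $p\in(0,\infty)^J$. This remains true if all elements other than the lines with types in $J$ are deleted from $\Nc$.
\end{lemma}
\begin{proof}
We recall a classical fact: if $a_1,\ldots,a_N$ are algebraic functions with nonconstant pairwise differences, then $e^{a_1},\ldots,e^{a_N}$ are linearly independent over the algebraic functions. Indeed, divide a shortest relation by its first term and differentiate. By minimality, every term of the new relation vanishes, so $e^{a_2-a_1}$ is algebraic. This is impossible at a pole of $a_2-a_1$.

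Now we keep $s>0$ variable. Both minima are quotients of determinants. After multiplication by their denominators and by powers of the hyperbolic sines, all of which are positive, their difference becomes a finite sum
\[
\sum_{\omega\in\R^J}c_\omega(s)e^{\omega^\top p}.
\]
Each $c_\omega$ is a finite sum of terms $ce^a$, where $c$ is algebraic and $a$ is a linear combination of the $\gamma_e$ of those lines that have no type in $J$. By assumption, the sum vanishes for $p_j=\gamma_j(s)$. Each $\gamma_e$ is a polynomial or the square root of a monic squarefree quadratic polynomial. Square roots of distinct monic squarefree polynomials, including $1$, are linearly independent over $\C(s)$. Hence two exponents $\sum_j\omega_j\gamma_j+a$ with different $\omega$ never differ by a constant. Collecting exponents that differ by constants and using the fact above, we get $c_\omega=0$ for all $\omega$. The choice $s=1$ gives $\eta=\hat\eta$.

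This identity and the minimizer $U(p)$ extend meromorphically to $p\in\C^J$. Let $Q_0$ be the positive semi-definite matrix contributed by the elements to be deleted. For generic $p\in(\ii\R)^J$, the remaining lines contribute $\ii$ times a real symmetric matrix, and so does the whole of $\Nc(\Sc)$. Therefore
\[
\langle Q_0U(p),U(p)\rangle=\re\eta(p)=\re\hat\eta(p)=0.
\]
By analytic continuation, $Q_0U(p)=0$ holds identically. For $p\in(0,\infty)^J$, the vector $U(p)$ thus solves the nodal equations without $Q_0$ as well, with the same port current.
\end{proof}

From now on these elements are deleted, together with the vertices that are no longer connected to $o$. Let $m_j$ be the sum of $\kappa_e\tau_e$ over all lines of type $j$. The test vector $U=1$ gives $\hat\eta(p)\leq\sum_jp_j\hat m_j$. Consequently, the minimizer for $\eta(tp)$ changes by $O(t)$ along each line, and it converges to $1$ as $t\downarrow0$. Hence no line of $\Nc$ ends at the ground, and $\liminf_{t\downarrow0}\eta(tp)/t\geq\sum_jp_jm_j$. Since $p$ is arbitrary,
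\begin{align}
\label{eq:mass}
m_j\leq\hat m_j,\quad j\in J.
\end{align}

We also allow $p_j=0$. This means that the lines of type $j$ are short circuits: they contribute nothing to $\Ec_p$, and $U$ has to agree at their two ends. Both $\eta$ and $\hat\eta$ are continuous on $[0,\infty)^J$. Upper semicontinuity follows by keeping a minimizer fixed, and lower semicontinuity follows from Fatou's lemma along a pointwise convergent sequence of minimizers with values in $[0,1]$. So $\eta=\hat\eta$ holds on $[0,\infty)^J$.

For $S\subseteq J$, let $K(S)$ be the set of vertices of $\Nc$ that can be reached from $o$ along lines with types in $S$. We write $J_c$ for the set of core types and put
\[
K_1:=K(\{\ta,\ta'\}),\qquad K_2:=K(\{\ta,\ta',\tc_0,\tc_1\}),\qquad K_3:=K(J_c).
\]
The next lemma locates the lines of $\Nc$. It is the reason for the additional types $\ta'$ and $\tb'$.

\begin{lemma}
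\label{lem:cluster}
We have $m_j=\hat m_j$ for all $j\in J$. The lines of types $\ta,\ta'$ have their ends in $K_1$, those of types $\tc_0,\tc_1$ in $K_2$, those of types $\tb,\tb'$ in $K_3$, and those of a probe type $i$ in $K(J_c\cup\{i\})$.
\end{lemma}
\begin{proof}
Let $(S,j)$ be one of the pairs
\[
(\{\ta\},\ta'),\quad(\{\ta'\},\ta),\quad(\{\ta\},\tc_\iota),\quad(\{\ta,\tb\},\tb'),\quad(\{\ta,\tb'\},\tb),\quad(J_c,i).
\]
It suffices to show that $m_j=\hat m_j$ and that all lines of type $j$ have their ends in $K(S\cup\{j\})$. Let $p(t)$ have the entry $0$ on $S$, the entry $t$ at $j$, and the entry $1$ elsewhere. In $\Nc(\Sc)$, each line of type $j$ is then a loop at the port, or in the last case an open line attached to the port. It contributes $2\kappa_e\tanh(t/2)$ or $\kappa_e\tanh t$, respectively, independently of the other lines. Hence $\eta(p(t))-\eta(p(0))=t\hat m_j+o(t)$.

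Let $U$ be the minimizer in $\Nc$ for $p(0)$, and let $U_e$ be its common value at the ends of a line $e$ of type $j$. Using $U$ as a test vector, we obtain
\[
\eta(p(t))-\eta(p(0))\leq t\sum_{e\text{ of type }j}\kappa_e\tau_eU_e^2.
\]
Since $0\leq U\leq1$, comparison with \eqref{eq:mass} gives $m_j=\hat m_j$ and $U_e=1$ for all these lines. Now $U$ is constant on each connected component formed by the short circuits. A component that does not contain $o$ meets a line with parameter $1$. If $U$ were equal to $1$ on this component, lowering it slightly would decrease $\Ec_{p(0)}$, because of the second term in \eqref{eq:pi}. Thus $U=1$ holds only on $K(S\cup\{j\})$.
\end{proof}

We will pass to short circuits twice, using the following elementary expansion.

\begin{lemma}
\label{lem:expand}
Let $Q\geq0$ be a quadratic form on a finite dimensional real space. Let $F_t$ be a quadratic polynomial that depends smoothly on $t$ and whose quadratic part at $t=0$ is positive definite on $\ker Q$. If $u_0$ minimizes $F_0$ on $\ker Q$, then as $t\downarrow0$
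\[
\min\,(t^{-1}Q+F_t)=F_0(u_0)+t\,\partial_tF_t(u_0)|_{t=0}+t\min_\varphi\big(Q(\varphi)+dF_0(u_0)\varphi\big)+O(t^2).
\]
\end{lemma}
\begin{proof}
Write $u=u_0+t\varphi+\psi$, with $\psi\in\ker Q$ and $\varphi$ in a complement of $\ker Q$. Since $dF_0(u_0)$ vanishes on $\ker Q$, the linear term in $\psi$ has a coefficient of size $O(t(1+|\varphi|))$. Minimization over $\psi$ therefore leaves
\[
F_0(u_0)+t\big(\partial_tF_t(u_0)|_{t=0}+Q(\varphi)+dF_0(u_0)\varphi\big)+O(t^2(1+|\varphi|^2)).
\]
The claim follows, because $Q$ is positive definite on the complement.
\end{proof}

By a \emph{Laplacian} on a vertex set $K\ni o$ we mean the matrix of a form $\sum_{u,v}c_{uv}(\varphi(u)-\varphi(v))^2$ with $c_{uv}\geq0$, restricted to $\varphi(o)=0$. It is indexed by $K\setminus\{o\}$. Minimizing such a form over some of the variables gives again a Laplacian; this is the star-mesh transformation or Kron reduction, see e.g.\ \cite{DorB13}.

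\begin{lemma}
\label{lem:green}
There are Laplacians $X,X_0,X_1$ on $K_1$, with $X$ invertible, and an entrywise nonnegative matrix $P$ with $n$ columns such that
\begin{align}
\label{eq:green}
P^\top(X+zX_\iota)^{-1}P=B^*\big(1+z(1-W_\iota)\big)^{-1}B,\quad z>0,\ \iota=0,1.
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: The probes draw nonnegative currents independently of each other.} We write $p=(q,p^c)$, where $q\in(0,\infty)^n$ belongs to the probe types and $p^c$ to the core types. From $\Nc(\Sc)$ we read off
\[
\eta(q,0)=\sum_{i=1}^n\kappa_i\tanh q_i=\sum_{i=1}^n\eta(q_ie_i,0).
\]
Let $U^i$ be the minimizer in $\Nc$ for $(q_ie_i,0)$. By Lemma~\ref{lem:cluster}, it equals $1$ on $K_3$ and at the ends of all lines of the other probe types. Hence there is a vector $U$ that equals $1$ on $K_3$ and agrees with $U^i$ at the ends of the lines of type $i$, for each $i$. Its energy is $\sum_i\eta(q_ie_i,0)$, so it is the minimizer for $(q,0)$.

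For $v\in K_3$, let $\nu_i(v)$ be the current that flows from $v$ into the lines of type $i$. It depends only on $q_i$. It is nonnegative by \eqref{eq:pi}, because $U(v)=1$ and $U\leq1$. Its sum over $K_3$ is at most the total current $\eta(q_ie_i,0)$, so $\nu_i\rightarrow0$ as $q_i\rightarrow0$. In $\Nc(\Sc)$, the corresponding current $\hat\nu_i$ is $\kappa_i\tanh q_i$ at $o_i$ and zero elsewhere.

\emph{Step 2: The core lines act as resistors.} Let $p^c_j=t/x_j$ with $x_j>0$. Let $\Lc(x)$ be the Laplacian on $K_3$ in which a core line $e$ of type $j$ has conductance $x_j\kappa_e/\tau_e$. It is invertible. We apply Lemma~\ref{lem:expand} in the variable $U-1$, with $Q$ the form of $\Lc(x)$ and $F_t:=\Ec_p-t^{-1}Q$. Then $F_0$ is the energy of the probes, and its differential at the minimizer is $2\nu$, where $\nu:=\sum_i\nu_i$ is restricted to $K_3\setminus\{o\}$. This gives
\[
\eta(q,p^c)=\eta(q,0)+t\sum_{j\in J_c}\frac{m_j}{x_j}-t\,\nu^\top\Lc(x)^{-1}\nu+O(t^2).
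\]
The same expansion holds for $\Nc(\Sc)$, where all forms are restricted to $\Vc$. Since $m_j=\hat m_j$, the last coefficients agree. We set one or two of the $q_i$ equal to $1$ and let the others tend to zero. With $\nu_i$ and $\hat\nu_i$ now taken at $q_i=1$, polarization yields
\[
\nu_i^\top\Lc(x)^{-1}\nu_l=\hat\nu_i^\top\hat\Lc(x)^{-1}\hat\nu_l,\quad i,l=1,\ldots,n.
\]
Hence, for all $\lambda\in\R^n$, the number
\begin{align}
\label{eq:thomson}
\min_{\varphi}\Big(\varphi^\top\Lc(x)\varphi-2\sum_i\lambda_i\nu_i^\top\varphi\Big)
\end{align}
is the same for both networks.

\emph{Step 3: The lines of types $\tb,\tb'$ distribute the currents.} In \eqref{eq:thomson} we choose
\[
x_\tb=x_{\tb'}=1,\qquad x_\ta=x_{\ta'}=\frac{1}{t(\kappa_\ta+\kappa_{\ta'})},\qquad x_{\tc_\iota}=\frac{z_\iota}{t\kappa_{\tc_\iota}},\qquad z_0,z_1>0.
\]
Then $\Lc(x)=t^{-1}(X+z_0X_0+z_1X_1)+\Lc_\tb$ with Laplacians $X,X_0,X_1,\Lc_\tb$ that do not depend on $t,z_0,z_1$. By Lemma~\ref{lem:cluster}, the matrix in parentheses is supported on $K_2\setminus\{o\}$ and invertible there. We apply Lemma~\ref{lem:expand} again. The minimizer on the kernel is $\sum_i\lambda_i\varphi_i$, where $\varphi_i=0$ on $K_2$ and $\Lc_\tb\varphi_i=\nu_i$ on $K_3\setminus K_2$. The maximum principle gives $\varphi_i\geq0$. Thus $P_i:=\nu_i-\Lc_\tb\varphi_i$ is nonnegative and supported in $K_2$. If $P$ is the matrix with these columns, the coefficient of $t$ in \eqref{eq:thomson} is
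\[
-(P\lambda)^\top(X+z_0X_0+z_1X_1)^{-1}P\lambda.
\]
In $\Nc(\Sc)$, the vector $\hat\varphi_i$ is positive at $o_i$ and zero elsewhere. The current that it sends to $v\in V_0\cup V_1$ is therefore a fixed positive multiple of $\rho(v)h_i(v)$. Moreover, the form multiplied by $t^{-1}$ is that of $1+\sum_\iota z_\iota(1-W_\iota)$. After multiplying the columns of $P$ by positive constants, we arrive at
\begin{align}
\label{eq:two}
P^\top(X+z_0X_0+z_1X_1)^{-1}P=B^*\big(1+z_0(1-W_0)+z_1(1-W_1)\big)^{-1}B.
\end{align}

\emph{Step 4: Restriction to $K_1$.} By Lemma~\ref{lem:cluster}, $X$ is supported on $K_1\setminus\{o\}$ and invertible there. We use the formula $\beta^\top Z^{-1}\beta=\sup_\varphi(2\beta^\top\varphi-\varphi^\top Z\varphi)$ for positive definite $Z$. As \eqref{eq:two} stays bounded for $z_0,z_1\rightarrow0$, it shows that $P$ vanishes outside $K_1$. By monotonicity, the same formula allows us to let one of $z_0,z_1$ decrease to zero inside the supremum. Taking the supremum first over the values outside $K_1$ replaces the remaining $X_\iota$ by its Kron reduction to $K_1$, which we denote by $X_\iota$ again. This proves \eqref{eq:green}.
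\end{proof}

We can now prove the main result of this section.

\begin{proposition}
\label{prop:recover}
Let $\Sc$ be a closed scheme. If a finite network has the admittance $Y_\Sc$, then $\Sc$ is imitated by a finite scheme $\Sc'$ whose points are vertices of this network.
\end{proposition}
\begin{proof}
With the matrices from Lemma~\ref{lem:green}, put $F:=X^{-1}P$. Comparing the coefficients of $1,z,z^2$ in \eqref{eq:green} gives
\[
F^\top XF=M,\qquad F^\top X_\iota F=M(1-A_\iota),\qquad F^\top X_\iota X^{-1}X_\iota F=M(1-A_\iota)^2.
\]
Hence $\ker P=\ker M$, and $Z:=X_\iota F-XF(1-A_\iota)$ satisfies $Z^\top X^{-1}Z=0$. This means
\begin{align}
\label{eq:intertwine}
X_\iota F=P(1-A_\iota).
\end{align}
The entry $(X^{-1})_{uv}$ is positive if $u,v$ lie in the same connected component of the graph of $X$ on $K_1\setminus\{o\}$, and it is zero otherwise. So the column $F_i$ is positive on the components that meet $\supp P_i$ and zero on the others. If $M_{il}=P_i^\top X^{-1}P_l$ vanishes, then $F_i$ and $F_l$ have disjoint supports.

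Let $\one_0,\one_1\in\R^n$ be the indicator vectors of $\Ic_0,\Ic_1$ and $\one:=\one_0+\one_1$. Since $M$ is block diagonal, the sets $V_0':=\supp F\one_0$ and $V_1':=\supp F\one_1$ are disjoint. On their union we define
\[
\theta:=F\one,\qquad h_i':=F_i/\theta,\qquad\rho':=\theta\cdot P\one,
\]
and for $(u,v)\in V_0'\times V_1'$ we set $w_\iota'(u,v):=-(X_\iota)_{uv}\theta(u)\theta(v)\geq0$. Let $q$ be supported in $\Ic_1$ and $u\in V_0'$. Then $Fq$ and $Pq$ are supported in $V_1'$, and \eqref{eq:intertwine} gives
\begin{align}
\label{eq:regress}
\sum_{v\in V_1'}w_\iota'(u,v)\,q^\top h'(v)=\theta(u)\,(PA_\iota q)(u).
\end{align}
The analogous formula holds with the two sides exchanged. As $A_\iota\one_1-\one_0$ and $A_\iota\one_0-\one_1$ belong to $\ker M=\ker P$, both marginals of $w_\iota'$ are given by $\rho'$. The total mass is $\one_0^\top M\one_0=1$. After discarding the points with $\rho'=0$, we obtain a finite scheme $\Sc'$, and it satisfies (I2).

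Multiplying \eqref{eq:regress} by $h_i'(u)$ and summing over $u$ shows that $N_\iota'=F^\top PA_\iota=N_\iota$. If $N_\iota q=0$, then $A_\iota$ annihilates both blocks of $q$, so \eqref{eq:regress} and its counterpart yield (I3). Finally, for $q\in\R^n$ and $\varphi:=q^\top h'$, the identity $X\theta=P\one$ implies
\[
q^\top Mq=(\theta\varphi)^\top X(\theta\varphi)=\sum_u\rho'(u)\varphi(u)^2+\tfrac12\sum_{u\neq v}|X_{uv}|\theta(u)\theta(v)\big(\varphi(u)-\varphi(v)\big)^2\geq q^\top M'q,
\]
where the sums run over $\supp\theta$. This completes the proof of (I1).
\end{proof}

\section{Schemes generated by a counter machine}
\label{sec:machine}
A \emph{counter machine} has finitely many labels and finitely many counters with values in $\N=\{0,1,\ldots\}$. A configuration $x$ consists of a label and the counter values $x^1,\ldots,x^r$. Its \emph{cell} is the pair formed by the label and the set of counters that are zero. In one step the label is changed and each counter is changed by $-1$, $0$ or $1$, in a way that depends only on the cell. Zero counters are never decreased. By \cite{Min67}, there is a counter machine for which it is undecidable whether it halts on input $k$, that is, when started with $k$ in the first counter and zero in the others. We fix such a machine and extend it in three ways.

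First, we add a counter that starts at zero and is increased in each step of the machine, so that no configuration is repeated before halting. Second, we add a \emph{clock}. This is a counter with values in $\N\cup\{\infty\}$ that is decreased in each step and halts the machine when it is zero, where $\infty-1=\infty$. Third, we add two start labels $\circ$ and $\bullet$. Both lead to the original initial label without changing any counter, and no step leads to either of them.

Let $\Omega$ be the set of configurations and $T:\Omega\rightarrow\Omega$ the step map, which fixes halted configurations. We write $x^\circ_{k,t}$ and $x^\bullet_{k,t}$ for the start configurations with input $k$ and clock value $t$. Their orbits are finite for $t<\infty$. For $t=\infty$ they are finite if and only if the original machine halts on input $k$.

We encode $x\in\Omega$ by a vector $\phi(x)$ with entries in $[0,1]$, which has one block for each cell $c$. The block consists of the indicator function $\chi_c(x)$ of the cell and, for each counter $i$ that is nonzero in $c$, of the two entries
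\[
\chi_c(x)\,2^{1-x^i},\qquad\chi_c(x)\,(1-2^{1-x^i}).
\]
The constant $1$ and the indicator function $\chi$ of the two start labels are linear functions of $\phi$. Furthermore, there are rational matrices $\Lambda,\Lambda_T$ with
\[
\Lambda\phi(x)=\big(e_{\text{label of }x},2^{-x^1},\ldots,2^{-x^r}\big),\qquad\Lambda_T\phi(x)=\Lambda\phi(Tx).
\]
Let $\Sigma$ be the set of nonnegative vectors in $\Span\phi(\Omega)$ for which one indicator entry is $1$ and all others are $0$. In each block, the two entries of a counter add up to the indicator entry, so a vector $a\in\Sigma$ has only one nonzero block. The counter entries of $\Lambda a$ equal $1$ for the zero counters of this cell and are at most $\tfrac12$ for the others. Hence $\Lambda a$ determines the cell and then the block, and
\begin{align}
\label{eq:inj}
\Lambda\text{ is injective on }\Sigma.
\end{align}

For a probability measure $\mu$ on $\Omega$, let $\Gamma(\mu):=\sum_x\mu(x)\phi(x)\phi(x)^\top$. The exact moments of a computation are not known in advance. The next lemma compensates for them by adding terminating computations.

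\begin{lemma}
\label{lem:measure}
For each $k\in\N$ there is a probability measure $\mu$ on $\Omega$ such that
\begin{itemize}
\item[\rm (a)] $\sum_{x:\,Tx=x'}\mu(x)=2(1-\chi(x'))\mu(x')$ for all $x'\in\Omega$;
\item[\rm (b)] $x^\bullet_{k,\infty}$ belongs to $\supp\mu$ and is its only point with the label $\bullet$;
\item[\rm (c)] $\Gamma(\mu)$ is rational and computable from $k$;
\item[\rm (d)] $\supp\mu$ is finite if the machine halts on input $k$.
\end{itemize}
\end{lemma}
\begin{proof}
For a start configuration $x$, the measure $\mu[x]:=\sum_{i\geq0}2^{-i-1}\delta_{T^ix}$ satisfies (a). The matrices $\Gamma(\mu[x^\circ_{k,t}])$ with $k,t\in\N$ are rational, because the orbits become constant. Among these measures we choose $\mu_1,\ldots,\mu_N$ such that the $\Gamma(\mu_l)$ form a basis of the span of these matrices. Letting $t\rightarrow\infty$ shows that $\Gamma(\mu[x^\circ_{k,\infty}])$ lies in the same span, say
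\[
\Gamma(\mu[x^\circ_{k,\infty}])=\sum_{l=1}^Nc_l(k)\Gamma(\mu_l).
\]
Since the total mass is a linear function of $\Gamma$, we have $\sum_lc_l(k)=1$. The coefficients are bounded uniformly in $k$, because the entries on the left lie in $[0,1]$. We fix a rational $\delta>0$ with $\delta|c_l(k)|\leq1/N$ for all $k,l$ and put
\[
\mu:=\sum_{l=1}^N\big(\tfrac1N-\delta c_l(k)\big)\mu_l+\delta\,\mu[x^\bullet_{k,\infty}].
\]
This is a probability measure with the properties (a), (b) and (d). As $Tx^\bullet_{k,\infty}=Tx^\circ_{k,\infty}$, we have
\[
\Gamma(\mu)=\frac1N\sum_{l=1}^N\Gamma(\mu_l)+\frac\delta2\Big(\phi(x^\bullet_{k,\infty})\phi(x^\bullet_{k,\infty})^\top-\phi(x^\circ_{k,\infty})\phi(x^\circ_{k,\infty})^\top\Big).
\]
The first sum and $\delta$ are rational constants that do not depend on $k$, which proves (c).
\end{proof}

The pairs $(x,Tx)$ alone need not give a closed scheme, since $\phi\circ T$ need not be a linear function of $\phi$. We therefore mix them with auxiliary pairs that make the conditional expectations linear. A flag $f$ marks the genuine steps.

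\begin{lemma}
\label{lem:mix}
Let $\mu$ be as in Lemma~\ref{lem:measure} and $\bar\phi:=\sum_x\mu(x)\phi(x)$. There are a rational $\varepsilon>0$, computable from $k$, and a probability measure $\pi$ on the triples $(x_0,x_1,f)\in\Omega\times\Omega\times\{0,1\}$ such that $x_0$ and $x_1$ both have the distribution $\mu$, $f=1$ implies $x_1=Tx_0$, and
\begin{align}
\label{eq:cond}
\E[\phi(x_1)\,|\,x_0]=\E[\phi(x_0)\,|\,x_1]=\bar\phi,\qquad\E[f\,|\,x_0]=\varepsilon,\qquad\E[f\,|\,x_1]=2\varepsilon(1-\chi(x_1)).
\end{align}
\end{lemma}
\begin{proof}
All configurations below range over $\supp\mu$, which is invariant under $T$ by Lemma~\ref{lem:measure}~(a). The symmetric kernel $\sigma(x,x'):=\phi(x)^\top\Gamma(\mu)^+\phi(x')$ satisfies $\sum_{x'}\sigma(x,x')\mu(x')\phi(x')=\phi(x)$. Moreover $|\sigma|\leq c$, where $c$ is the sum of the moduli of the entries of $\Gamma(\mu)^+$. We define
\[
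\psi(x_0,x_1):=\sigma(Tx_0,x_1)+\sum_{x:\,Tx=x_1}\frac{\mu(x)}{\mu(x_1)}\sigma(x,x_0)-\sum_x\mu(x)\sigma(x,x_0)\sigma(Tx,x_1).
\]
By Lemma~\ref{lem:measure}~(a), $|\psi|\leq3c+c^2=:1/\varepsilon$. The reproducing property of $\sigma$ gives
\[
\sum_{x_1}\psi(x_0,x_1)\mu(x_1)\phi(x_1)=\phi(Tx_0),\qquad\sum_{x_0}\psi(x_0,x_1)\mu(x_0)\phi(x_0)=\sum_{x:\,Tx=x_1}\frac{\mu(x)}{\mu(x_1)}\phi(x),
\]
because the last term of $\psi$ cancels the second term in the first sum and the first term in the second sum. Hence the nonnegative measure
\[
\pi(x_0,x_1,1):=\varepsilon\mu(x_0)\delta_{Tx_0}(x_1),\qquad\pi(x_0,x_1,0):=\big(1-\varepsilon\psi(x_0,x_1)\big)\mu(x_0)\mu(x_1)
\]
satisfies
\[
\sum_{x_1,f}\pi(x_0,x_1,f)\phi(x_1)=\mu(x_0)\bar\phi,\qquad\sum_{x_0,f}\pi(x_0,x_1,f)\phi(x_0)=\mu(x_1)\bar\phi.
\]
As the constant $1$ is a linear function of $\phi$, both marginals equal $\mu$, and the first part of \eqref{eq:cond} follows. The formulas for $f$ follow from the definition of $\pi$ and Lemma~\ref{lem:measure}~(a).
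\end{proof}

\begin{proposition}
\label{prop:machine}
There are closed schemes $\Sc_k$, $k\in\N$, with $n$ bounded independently of $k$, such that the following holds:
\begin{itemize}
\item[\rm (a)] The moments of $\Sc_k$ are rational and computable from $k$.
\item[\rm (b)] If the machine halts on input $k$, then $\Sc_k$ is finite.
\item[\rm (c)] If $\Sc'$ imitates $\Sc_k$, then $V_0'$ has at least as many points as the orbit of $x^\bullet_{k,\infty}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $V_0:=\supp\mu$ and $V_1:=\supp\pi$. For $v=(x_0,x_1,f)\in V_1$ we put $w_\iota(x,v):=\pi(v)$ if $x=x_\iota$, and $w_\iota(x,v):=0$ otherwise. This gives (A1). On $V_0$ we consider the list of the entries of $\phi(x)$, and on $V_1$ the list of the entries of
\begin{align}
\label{eq:list}
\phi(x_0),\qquad\phi(x_1),\qquad f,\qquad1-f,\qquad(1-f)(1,\ldots,1)^\top\pm\big(\Lambda\phi(x_1)-\Lambda_T\phi(x_0)\big).
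\end{align}
All these functions take values in $[0,2]$. We multiply both lists by a fixed small positive rational number, and append to each a nonnegative function that makes its sum equal to $1$. Extending all functions by zero and omitting those that vanish identically defines $h$ as in (A2).

The operator $W_\iota$ maps $\phi(x)$ to $\phi(x_\iota)$, and it maps a function on $V_1$ to its conditional expectation given $x_\iota$. Thus \eqref{eq:cond} implies (A3). By \eqref{eq:cond} and $f^2=f$, all second moments of $\phi(x_0),\phi(x_1),f$ are rational and computable from $\Gamma(\mu)$ and $\varepsilon$. They determine $M,N_0,N_1$, and also which functions were omitted. This proves (a), and (b) follows from Lemma~\ref{lem:measure}~(d).

Now let $\Sc'$ imitate $\Sc_k$. Undoing the scaling, and inserting zero for omitted entries, we read off from $h'$ a function $a$ on $V_0'$ and functions $b_0,b_1,f'$ on $V_1'$, in the positions of $\phi(x)$ and of $\phi(x_0),\phi(x_1),f$. By (I1) we have $\ker M\subseteq\ker M'$. Together with $\sum_ih_i'=1$, this shows that every affine relation among the entries of $h$ on $V_0$ or on $V_1$ also holds for $h'$ on $V_0'$ or on $V_1'$, respectively. By (I2), entries of $h$ with product zero correspond to entries of $h'$ with product zero. Hence $a(u)\in\Sigma$ for all $u\in V_0'$, and $f'(v)\in\{0,1\}$ for all $v\in V_1'$. The nonnegativity of the last entries in \eqref{eq:list} gives
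\begin{align}
\label{eq:step}
f'(v)=1\quad\Rightarrow\quad\Lambda b_1(v)=\Lambda_Tb_0(v).
\end{align}
Next, we consider
\[
\sum_{u,v}w_\iota'(u,v)\|a(u)-b_\iota(v)\|^2=\sum_u\rho'(u)\|a(u)\|^2+\sum_v\rho'(v)\|b_\iota(v)\|^2-2\sum_{u,v}w_\iota'(u,v)\,a(u)^\top b_\iota(v).
\]
By (I1), the first two sums on the right are at most as large as for $\Sc_k$, and the third is the same. For $\Sc_k$ the whole expression vanishes. Therefore
\begin{align}
\label{eq:match}
w_\iota'(u,v)>0\quad\Rightarrow\quad a(u)=b_\iota(v).
\end{align}

We show that $a(V_0')$ contains $\phi(T^ix^\bullet_{k,\infty})$ for all $i\geq0$, which proves (c) because $\phi$ is injective. Let $c$ be the cell of $x^\bullet_{k,\infty}$. As $N_0'=N_0$, the mean of $a$ is $\bar\phi$, so for some $u\in V_0'$ the indicator entry of $c$ in $a(u)$ equals $1$. By Lemma~\ref{lem:measure}~(b), the block of $\phi$ that belongs to $c$ equals, on $V_0$, the function $\chi_c$ times the corresponding block of $\phi(x^\bullet_{k,\infty})$. These linear relations carry over to $a$, and thus $a(u)=\phi(x^\bullet_{k,\infty})$.

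Suppose now that $a(u)=\phi(x)$. In $\Sc_k$, the operator $W_0$ annihilates the function $f-\varepsilon$ on $V_1$. By (I3), it follows that $\sum_vw_0'(u,v)f'(v)=\varepsilon\rho'(u)>0$. So there is $v$ with $w_0'(u,v)>0$ and $f'(v)=1$. By (A1), there is also $u'$ with $w_1'(u',v)>0$. From \eqref{eq:match} and \eqref{eq:step} we obtain
\[
\Lambda a(u')=\Lambda b_1(v)=\Lambda_Tb_0(v)=\Lambda_T\phi(x)=\Lambda\phi(Tx),
\]
and \eqref{eq:inj} yields $a(u')=\phi(Tx)$.
\end{proof}

\section{Application to the synthesis of transmission line networks}
\label{sec:appl}
We now combine the preceding sections. The machine is the one fixed in Section~\ref{sec:machine}, and the functions $Y_j^{\rm ser},Y_j^{\rm sh}$ are given by \eqref{eq:standard}.

\begin{theorem}
\label{thm:main}
There exist $m,d\in\N$ and a computable sequence of rational functions $\Phi_k$ in $2m$ variables with rational coefficients such that the scalar functions
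\begin{align}
\label{eq:Yk}
Y_k:=\Phi_k\big(Y_1^{\rm ser},Y_1^{\rm sh},\ldots,Y_m^{\rm ser},Y_m^{\rm sh}\big),\quad k\in\N,
\end{align}
have the following properties:
\begin{itemize}
\item[\rm (a)] $Y_k$ is the transfer function of an impedance passive system of at most $d$ pairs of telegraph equations coupled at the boundary. Its generator has the form \eqref{eq:class}, and its semigroup has norm at most $e^{-t}$.
\item[\rm (b)] $Y_k$ is a uniform limit on $\re s\geq0$ of admittances of finite networks.
\item[\rm (c)] If the machine halts on input $k$, then $Y_k$ is the admittance of a finite network that consists only of standard lines with types in $\{1,\ldots,m\}$.
\item[\rm (d)] If $Y_k$ is the admittance of any finite network in the sense of Definition~\ref{def:network}, and this network has $N$ vertices, then the machine halts on input $k$ after at most $N$ steps.
\end{itemize}
\end{theorem}
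\begin{proof}
Let $Y_k:=Y_{\Sc_k}$ with the schemes from Proposition~\ref{prop:machine}. Since $n$ is bounded, Proposition~\ref{prop:class} and Proposition~\ref{prop:machine}~(a) give \eqref{eq:Yk} as well as (a) and (b). If the machine halts, then $\Nc(\Sc_k)$ is finite, which proves (c). In the situation of (d), Proposition~\ref{prop:recover} provides a scheme with $|V_0'|\leq N$ that imitates $\Sc_k$. By Proposition~\ref{prop:machine}~(c), the orbit of $x^\bullet_{k,\infty}$ has at most $N$ points. No configuration is repeated before halting, so (d) follows.
\end{proof}

\begin{corollary}
No algorithm decides, given $\Phi_k$, whether $Y_k$ is the admittance of a finite network. Furthermore, no computable function of $\Phi_k$ bounds the least number of vertices of such a network whenever one exists. Both statements hold for every class of finite networks that contains the networks of standard lines with types in $\{1,\ldots,m\}$.
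\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}~(c) and (d), such an algorithm would decide the halting problem. A computable bound would do so as well, since it would suffice to run the machine for that many steps.
\end{proof}

\begin{remark}
\begin{itemize}
\item[\rm (a)] The proofs of Theorem~\ref{thm:main}~(c) and (d) use only that the types are distinct unordered pairs $\{r_j,g_j\}$ with $r_j\neq g_j$. They remain valid for standard lines with $r_j=j$ and $g_j=0$, which describe damped wave networks as in \cite{EggK18}.
\item[\rm (b)] Lines with piecewise constant coefficients are covered by inserting vertices. Constant coefficients are used in Lemma~\ref{lem:indep}, and the common ground is used in Lemma~\ref{lem:cluster}. We make no claim about realizations by lines with arbitrary variable coefficients, by mutually coupled conductors, or by lines with a floating return conductor. The smallest possible number $m$ of line types also remains open.
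\end{itemize}
\end{remark}

\end{document}
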